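# Timing Jitter in Place of Incremental Stability: Generic Completeness of Symbolic Models for a Class of Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models of impulsive systems are known to be complete under incremental stability. For general nonlinear dynamics, completeness is known relative to an additive disturbance in every state coordinate. We show that, generically, uncertainty in the time between impulses can replace both hypotheses. We consider smooth sampled-data impulsive systems of any dimension, with finitely many inputs, whose jump maps have invertible Jacobians on a compact operating domain. Controllers must tolerate some arbitrarily small error in the measurements, the initial state, the jitter bound and the specification. The dynamics are undisturbed. For almost every such system, every jitter bound below the sampling period and every parity specification, a static controller of this kind exists if and only if all sufficiently fine grid models have a winning controller. The proof rests on a $C^\infty$ connecting lemma for pseudo-orbits that perturbs only the jump map. For small jitter bounds, the equivalence extends to arbitrary specifications and controllers with memory, with a mesh proportional to the tolerance.

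## 1. Introduction

A symbolic model replaces a control system by a finite game on which logic specifications can be enforced algorithmically [2]. The model is sound if its winning controllers can be refined to the concrete system. It is complete if, up to a tolerance, it misses no controller of the concrete system. Without completeness, a failed synthesis says nothing about the plant, however fine the grid.

Complete models have been constructed for incrementally stable nonlinear and switched systems in [3] and [4], and complete pairs of models for monotone systems in [8]. Sound models require no stability [5]. Liu [6] and Li and Liu [7] obtain completeness without stability by comparing the model with a plant subject to an additive disturbance in all state coordinates, which can reproduce every rounding error. As observed in [8], this leaves completeness with respect to the original dynamics unanswered.

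Symbolic models for impulsive systems were introduced by Swikir, Girard and Zamani [1] and extended to networks in [9]. In [1], the distance between impulses varies nondeterministically in $\{p_1\tau,\dots,p_2\tau\}$, and completeness follows from an incremental Lyapunov function and a dwell-time inequality. Here these distances may also jitter by at most $\delta\in[0,\tau)$. Taking $p_1=p_2=1$ gives any compact interval of positive dwell times.

This paper shows that, for almost every smooth impulsive system, completeness needs neither stability nor a disturbance. We assume a finite input set and a compact domain on which the jump map has invertible Jacobian. A controller is called *valid* if it tolerates some positive error in the measurements, the initial state, the jitter bound and the specification.

- First, for every $\delta$ and every parity specification, a valid static controller exists if and only if all sufficiently fine symbolic models have a winning controller (Theorem 12).
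- Second, for small $\delta$, including the value $\delta=0$ of [1], the same holds for all specifications and controllers with memory, with a mesh linear in the tolerance (Theorem 13).
- Finally, an example shows that "almost every" cannot be replaced by "every".

The first result is the main one. Jitter provides one scalar per impulse, and on an open set of systems there are arbitrarily long trajectories along which it cannot correct errors in all directions. We prove that generically at most one direction is lost. Along shortest pseudo-orbits, this direction has an orientation that, in the limit, depends continuously on the state alone. One smooth perturbation of the jump map then dominates all rounding errors (Theorem 8).

Several ideas have antecedents. Shortening pseudo-orbits is central to the $C^1$ connecting lemmas of Hayashi [10] and Bonatti and Crovisier [11]. Colonius and Kliemann [12] relate chain controllability to controllability under an inner-pair condition, which we do not assume. Our orientation argument resembles Mather's graph theorem [13], and the transverse push resembles Peixoto's closing argument [14]. The dimension counts follow the method of embedding theorems [15], and dense sets of nonsingular controls are studied in [16].

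## 2. Notation and Preliminaries

### 2.1. Notation

We use the infinity norm and write $[\mathbb R^n]_\eta=\eta\mathbb Z^n$. Covectors are row vectors, and smooth means $C^\infty$. Dimension means Hausdorff dimension. It is stable under countable unions, does not increase under smooth maps, and satisfies $\dim(A\times\mathbb R^k)\le\dim A+k$. All sets whose measure we take are analytic or coanalytic, hence measurable.

We use parametric transversality in the following form. If $H(\beta,x)$ is a smooth map $\mathbb R^D\times\mathbb R^k\to\mathbb R^n$, then for almost every $\beta$ the zeros $x$ at which $\partial_\beta H$ is onto form a manifold of dimension $k-n$, possibly empty.

### 2.2. Nonlinear Impulsive Systems

Fix a finite input set $U$, a period $\tau>0$ and integers $1\le p_1\le p_2$.

**Definition 1.** An impulsive system $\Sigma=(\mathbb R^n,U,f,g)$ consists of maps $f,g:\mathbb R^n\times U\to\mathbb R^n$, smooth in the state, with $f$ of at most linear growth. It evolves by
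$$\dot{\mathbf x}(t)=f(\mathbf x(t),\mathbf u(t))\ \text{ between impulses},\qquad \mathbf x(t)=g(\mathbf x(t^-),\mathbf u(t))\ \text{ at impulses}.$$
Consecutive impulses are $l\tau+s$ apart, where $l\in\{p_1,\dots,p_2\}$ and $|s|\le\delta<\tau$.

We write $\varphi_u^t$ for the flow of $f(\cdot,u)$ and $Dg$ for the Jacobian of $g$ in the state.

Fix smooth maps $\chi_j:\mathbb R^n\times U\to\mathbb R^n$, $j\ge1$, with $\|\chi_j\|_{C^j}\le2^{-j}$, whose span is dense for $C^\infty$ convergence on compact sets. The next notion is a form of prevalence [17].

**Definition 2.** A property holds for *almost every system* if, for every reference system $(f^\circ,g^\circ)$, it holds for
$$f=f^\circ+\sum_j\beta_j\chi_j,\qquad g=g^\circ+\sum_j\gamma_j\chi_j$$
for almost every $\beta$ and, given $\beta$, almost every $\gamma$. All coefficients are independent and uniform on $[-1,1]$.

In particular, such a property holds on a $C^\infty$-dense set of systems.

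## 3. Transition Systems and Valid Controllers

The sampler restarts at each impulse, and the jitter is carried by the first hold interval.

**Definition 3.** The transition system $T_\delta(\Sigma)$ has states $(x,l)\in\mathbb R^n\times\{0,\dots,p_2\}$. Under input $u$ it moves to $(x^+,l^+)$ in either of two scenarios:

- *Flow:* $l<p_2$, $l^+=l+1$ and $x^+=\varphi_u^{\tau+s}(x)$, where $|s|\le\delta$ if $l=0$, and $s=0$ otherwise.
- *Jump:* $l\ge p_1$, $l^+=0$ and $x^+=g(x,u)$.

Runs start with $l=0$. The environment chooses the scenario and $s$.

For $\delta=0$ this is the transition system of [1] with input set $U$.

Fix a compact domain $\mathbb X$ and a nonempty initial set $\mathbb X_0\subseteq\mathbb X$. A *specification* is a set $\Psi\subseteq\mathbb X^{\mathbb N}$. A sequence satisfies $\Psi$ *with margin $r$* if every sequence within uniform distance $r$ of it belongs to $\Psi$.

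A *parity specification* is given by a map $\pi:\mathbb X\to\mathbb N$ with finite range. It consists of the sequences in $\mathbb X$ for which $\limsup_k\pi(x_k)$ is even. Safety, recurrence and reach-and-stay are special cases.

**Definition 4.** A controller $\kappa$ selects $u_k$ from measurements $(\xi_0,l_0),\dots,(\xi_k,l_k)$. It is *static* if $u_k=\kappa(\xi_k,l_k)$. For $0<\varepsilon<\tau-\delta$, it is *$\varepsilon$-valid* if every closed-loop run of $T_{\delta+\varepsilon}(\Sigma)$ with
$$\operatorname{dist}(x_0,\mathbb X_0)\le\varepsilon,\qquad\|\xi_k-x_k\|\le\varepsilon\ \text{ for all }k$$
satisfies $\Psi$ with margin $\varepsilon$. It is *valid* if it is $\varepsilon$-valid for some $\varepsilon$.

No regularity of $\kappa$ or $\pi$ is required. The runs in Definition 4 solve the equations of $\Sigma$ exactly.

## 4. A Connecting Lemma for Impulsive Systems

We first describe runs from one impulse to the next. A *label* is a tuple $e=(u_0,\dots,u_l,d)$, with $p_1\le l\le p_2$, inputs $u_i\in U$ and a *priority* $d\in\mathbb N$. Labels carry the discrete topology. A *move* is a triple $(z,e,s)$ with $z\in\mathbb R^n$ and $|s|<\tau$. Its *samples* are
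$$x_0=z,\qquad x_1=\varphi_{u_0}^{\tau+s}(z),\qquad x_{i+1}=\varphi^\tau_{u_i}(x_i)\quad(1\le i<l).$$
Its *site* is $\omega=(x_l,u_l)$, and its *signal* is the input function applied on $[0,l\tau+s)$. None of these objects depends on $g$.

A *path* is a sequence of moves $(z_k,e_k,s_k)$ with $z_{k+1}=g(\omega_k)$. It is *invertible* if every $Dg(\omega_k)$ is invertible. For a path of length $N$, let $E(s_0,\dots,s_{N-1})$ be the endpoint $z_N$ as a function of the jitters, with $z_0$ and the labels fixed. The *rank* of the path is the rank of $DE$.

A covector $q_N$ defines the *costate* $q_k=q_N\,\partial z_N/\partial z_k$. Put $f_k=f(z_k,u)$, where $u$ is the first input of $e_k$. To first order, changing $s_k$ has the same effect as displacing $z_k$ along $f_k$. Hence
$$q_NDE=0\iff q_kf_k=0\ \text{ for all }0\le k<N.\tag{1}$$
In particular, the rank of an invertible path is at least that of each subpath.

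### 4.1. The Rank of Long Paths

**Lemma 5.** *For almost every $f$ the following hold.*

1. *Each $f(\cdot,u)$ has countably many zeros.*
2. *For any labels $e,e'$, consider the triples $(y,s,s')$ such that, for some $z$, the moves $(z,e,s)$ and $(z,e',s')$ have different signals and the same last sample $y$. These triples form a set of dimension at most $2$. Those with $s=s'=0$ form a set of dimension at most $1$.*

*Proof.* Item 1 follows from parametric transversality and Fubini's theorem. For item 2 we follow trajectories backward from $y$. Write $\bar\varphi_u^t=\varphi_u^{-t}$, and let $\bar\varphi_a$ apply the maps $\bar\varphi_u^\tau$ successively along a word $a$.

Let $H$ be the difference of the endpoints of two trajectories with given input words, as a function of $k$ real variables: their common initial point and some durations. Call a zero of $H$ *simple* if, for some input $u$, an interior point of a nonstationary $u$-arc is passed under $u$ exactly once by the two trajectories together.

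At a simple zero, perturb $f(\cdot,u)$ by $\zeta w$, where $w\in\mathbb R^n$ and $\zeta\ge0$ is a narrow bump at that point. By variation of constants, $H$ changes to first order by $\pm(\int\zeta(\mathbf x(t))A(t)\,dt)w$, where $A(t)$ is invertible and nearly constant during the passage. So the derivative of $H$ with respect to $f$ is onto. By density, so is its derivative with respect to finitely many $\beta_j$. For almost every $f$, the simple zeros therefore have dimension at most $k-n$.

Call $y$ *resonant* if
$$\bar\varphi_a(y)=\bar\varphi_v^r\bar\varphi_{a'}(y)\tag{2}$$
for an input $v$, words $a,a'$ not ending in $v$, and $r\in\mathbb R$, with $a\ne a'$ or $r\neq0$. Suppose trajectories from $y$, switching at multiples of $\tau$, pass one point twice under the same input with different input histories. Removing the final run of that input from both histories gives such a relation.

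We claim that resonant points have dimension at most $1$. Choose (2) with $|a|\ge|a'|$ and $|a|$ minimal.

- If $a=a'$, then $\bar\varphi_a(y)$ is an equilibrium or a periodic point of $f(\cdot,v)$. A nonstationary periodic point with its minimal period is a simple zero of $\bar\varphi_v^r(x)-x$, a function of $n+1$ variables.
- If $a\ne a'$, then $a$ ends in some $u\ne v$ and is not a prefix of $a'$. If its last arc were stationary, or had an interior point passed again under $u$, we would obtain a relation (2) with shorter words. So $(y,r)$ is a simple zero, again in $n+1$ variables.

This proves the claim.

Now take a triple as in item 2. If $y$ is not resonant, choose the one of the two backward trajectories whose duration is greatest. Since the signals differ, points near its end have histories not shared by the other trajectory. The triple is thus a simple zero in $n+2$ variables.

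If $y$ is resonant, let $v'$ be the first input of $e'$. When $f(z,v')\ne0$, the value $s'$ is locally a smooth function of $(y,s)$. When $f(z,v')=0$, the point $y$ lies in a countable set. Each case gives dimension at most $2$. Finally, $s=s'=0$ gives $\bar\varphi_b(y)=\bar\varphi_{b'}(y)$ for distinct words $b,b'$, so $y$ is resonant. ∎

Put $L_1=3n(n+5)$, $L_2=6n+1$ and $L=L_1+L_2$.

**Lemma 6.** *For almost every system, every invertible path has the following properties.*

1. *If its length is at least $L_1$, its rank is at least $n-1$.*
2. *If its length is at least $L_2$, an arbitrarily small change of its jitters gives it rank $n$.*
3. *If its length is at least $L_1$ and all its jitters vanish, its rank is $n$.*

*Proof.* Fix $f$ as in Lemma 5. For $V$ distinct sites $\omega_i=(y_i,u_i)$, record the *positions* $y_i$, the *values* $g(\omega_i)$ and the matrices $M_i=Dg(\omega_i)$.

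A set of records that depends only on $f$ and has dimension less than $V(n+n^2)$ is almost surely never attained. Indeed, near any tuple of distinct sites, the values and matrices depend bijectively and affinely on some $V(n+n^2)$ coefficients $\gamma_j$. With the others frozen, these coefficients are a smooth function of the record, so the bad ones form a null set. Countably many such neighborhoods suffice.

We exclude paths of rank at most $n-c$ in two regimes: $c=2$ with arbitrary jitters and $n\ge2$, and $c=1$ with prescribed rational jitters. Each jitter thus contributes $c-1$ parameters. View move $k\ge1$ as a *flight* from $\omega_{k-1}$ to $\omega_k$, and call it *stalled* if $f_k=0$.

Consider a stretch of the path with $V$ distinct sites and a fixed pattern of labels, repetitions and stalls. There are countably many patterns. Suppose that its positions, values and jitters range over a set of dimension at most $nV+\Delta$. Suppose also that $R$ sites are left, on their first visit, by a nonstalled flight of the stretch. Then the pattern is almost surely impossible if
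$$\Delta<0\qquad\text{or}\qquad\Delta+c(n-c)-cR<0.\tag{3}$$

The first alternative is immediate. For the second, choose a $c$-plane of costates satisfying (1), which takes $c(n-c)$ parameters at the first position. Order the sites by first visit. The plane $Q$ arriving at site $i$ on its first visit depends on no matrix $M_j$ with $j\ge i$. If flight $k$ then leaves without stalling, $QM_i^{-1}f_k=0$ imposes $c$ independent linear equations on $M_i^{-1}$. Solving these equations successively gives (3).

For $c=2$, condition (3) holds whenever
$$\Delta\le R+1-n.\tag{4}$$
Indeed, $\Delta\ge0$ then forces $R\ge n-1$, while the second expression in (3) is at most $n-3-R$.

We exclude four configurations.

**Case 1: $3n$ consecutive nonstalled flights with distinct sites.** The first position, the values and the jitters determine all positions. So $\Delta=n+3n(c-1)$ and $R=3n$, and (3) holds in both regimes.

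**Case 2: a stalled flight followed by $3n$ more flights.** Start the stretch where the stalled flight ends. That position lies in a countable set. Stop at the next flight that stalls or returns to a site of the stretch; it exists by Case 1. The value at the site it leaves is either a zero of $f$ or is determined by an already known position and a jitter. Omitting this last flight if it stalls, we get $\Delta=(c-1)R-n$. Apply (3) or (4).

Item 2 now follows. Choose nearby rational jitters successively, so that every nonstalled flight ends at a new position. This is possible because that position traces an immersed curve as the jitter varies. If the rank were less than $n$, Case 2 would exclude stalls among the first $3n$ flights, contradicting Case 1.

If $n=1$, item 1 is trivial, and item 3 follows from Case 2 because rank zero means that all flights stall. From now on $n\ge2$, and in the regime $c=1$ all jitters vanish.

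**Case 3: a cycle of $V$ distinct sites without stalls, traversed $n$ times with the same signals.** The positions and jitters determine the values, so $\Delta=(c-1)V$. By the Cayley–Hamilton theorem, the image of $DE$ for these $n$ turns is invariant under the Jacobian of one turn. Let its dimension be $j$, where $1\le j\le n-c$.

Transporting it around the cycle gives $V$ subspaces, each containing the corresponding nonzero vector $f_k$. Each subspace takes $(j-1)(n-j)$ parameters. Mapping it onto the next imposes $j(n-j)$ equations on one matrix $M_i$. The records therefore have dimension at most
$$V(n+n^2)+(c-1)V-(n-j)V<V(n+n^2).$$

**Case 4: a stretch without stalls that completes a cycle of distinct sites, follows it for a while, leaves it by a different flight, and stops at its next arrival at a visited site.** A flight is different if its signal or its final site differs. There are $V$ sites and $V+1$ different flights, and $R=V$. Use the positions and jitters as parameters, since the first flight out of each site determines its value.

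Compare the exit flight with the cycle flight leaving the same site. If they end at different sites, one final position is determined by the other and the two jitters. If they end at the same site, their signals differ and Lemma 5 applies. Either way, $\Delta\le V+1-n$ for $c=2$, and $\Delta\le1-n<0$ for $c=1$.

To finish, take a path of length $L_1$ and rank at most $n-c$. After its last $3n$ flights are discarded, it has no stalls by Case 2. By Case 1 it closes a cycle within $3n$ flights. By Case 3 it leaves this cycle before completing $n$ turns. By Case 1 it then arrives at a visited site within $3n+1$ flights, contradicting Case 4. This proves items 1 and 3. ∎

### 4.2. Outer Normals

Fix a system satisfying items 1 and 2 of Lemma 6. Fix also an open set $G$ of moves and a compact set $K\subset G$ at whose sites $Dg$ is invertible.

A pair of points $z,z'$ together with a word of labels is a *$\rho$-bridge* if the following holds for every $h$ with $\|h\|_{C^1}\le\rho$: each point within $\rho$ of $z$ is joined to each point within $\rho$ of $z'$ by a path of $g+h$ in $G$ with these labels. A path is *open* if its endpoints and labels form a $\rho$-bridge for some $\rho>0$.

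A nonzero covector $q$ is an *outer normal* of a path with jitter vector $s^0$ if, for every $\theta>0$,
$$q\,(E(s)-z_N)\le\theta\|E(s)-z_N\|\quad\text{for all }s\text{ near }s^0.\tag{5}$$

**Lemma 7.** *The following hold for paths in $K$ of length $N\ge L$.*

1. *A path that is not open has an outer normal.*
2. *An outer normal is unique up to a positive factor. Its costate gives an outer normal of every subpath.*
3. *The unit outer normal is continuous on the set of non-open paths of length $N$.*
4. *Let $\sigma$ have an outer normal whose costate satisfies $\sum_kq_{k+1}h(\omega_k)>0$. Let $\alpha_m\downarrow0$ and $h_m\to h$ in $C^1$. Let $\sigma^m\to\sigma$ be sequences of moves with terminal points $z_N^m$ and errors $\|z^m_{k+1}-g(\omega^m_k)\|=o(\alpha_m)$. Then, for large $m$, a path of $g+\alpha_mh_m$ in $G$ with the same labels joins $z_0^m$ exactly to $z_N^m$.*

*Proof.* Inequality (5) implies $qDE=0$. A path of rank $n$ therefore has no outer normal, and it is open by the implicit function theorem. So suppose the rank is $n-1$.

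By Lemma 6, we can split $s=(a,b)$, where $a$ consists of $n-1$ of the last $L_1$ jitters and $\partial_aE$ is injective. Choose $q$ and $w\in\mathbb R^n$ with $qDE=0$ and $qw=1$.

Consider *data* consisting of an initial point, a target $z$ and a jump map, close to $z_0$, $z_N$ and $g$ respectively, the last in $C^1$. Let $\tilde E$ be the corresponding endpoint map. The implicit function theorem gives a locally unique solution of
$$\tilde E(a(b),b)=z+\psi(b)\,w\tag{6}$$
for $b$ in a fixed small ball $B$ around $b^0$. The functions $a$ and $\psi$ are continuous in $b$ and the data, and all resulting paths lie in $G$. A zero of $\psi$ gives an exact connection.

When the jump map is $g$, the function $\psi$ *vanishes on no open subset of $B$*. Otherwise $\tilde E$ would be constant on a submanifold of codimension $n-1$ and would have rank at most $n-1$ there. But the first $L_2$ jitters are among the coordinates $b$, so this contradicts item 2 of Lemma 6.

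(1) Use the data of the path itself. If $\psi$ takes both signs on $B$, it does so for nearby data, and the intermediate value theorem shows that the path is open. Otherwise, after possibly changing the signs of $q$ and $w$, we have $\psi\le0$. Injectivity of $\partial_aE$ modulo $w$ gives $\|a-a(b)\|=O(\|E(a,b)-z_N\|)$. Since $q\,\partial_aE$ vanishes at $s^0$,
$$q\,(E(a,b)-z_N)=\psi(b)+o(\|a-a(b)\|),$$
which proves (5).

(2) Take $q$ to be an outer normal. By (5) and (6), $\psi\le0$ near $b^0$. Hence $\psi$ has negative values arbitrarily near $b^0$, and $-q$ is not an outer normal. As the annihilator of $DE$ is a line, uniqueness follows. For a subpath, vary only its jitters. Then $E$ is the endpoint map of the subpath followed by a local diffeomorphism, and (5) pulls back.

(3) Let non-open paths with jitters $(a^m,b^m)$ converge to a non-open path with outer normal $q$. Apply (6) to their data, obtaining functions $\psi_m$. By the proof of item 2, $\psi(b^-)<0$ for some $b^-\in B$, so $\psi_m(b^-)<0$ for large $m$. Non-openness forces $\psi_m\le0$ on $B$, with negative values arbitrarily near $b^m$. By (5), their unit outer normals satisfy $q^mw\ge0$. Every limit of these normals annihilates $DE$, and is therefore a positive multiple of $q$.

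(4) Use the data $z_0^m$, $z_N^m$ and $g+\alpha_mh_m$. Again $\psi_m(b^-)<0$ for large $m$. At the jitters $(a^m,b^m)$ of $\sigma^m$, first-order expansion gives
$$\tilde E_m(a^m,b^m)-z_N^m=\alpha_m\sum_k\frac{\partial z_N}{\partial z_{k+1}}h(\omega_k)+o(\alpha_m).$$
Solving (6) at $b^m$ therefore changes $a^m$ by $O(\alpha_m)$. This changes $q\tilde E_m$ by $o(\alpha_m)$, because $q\,\partial_aE(s^0)=0$. Thus
$$\psi_m(b^m)=\alpha_m\sum_kq_{k+1}h(\omega_k)+o(\alpha_m)>0,$$
and $\psi_m$ has a zero in $B$. ∎

### 4.3. Connecting Pseudo-Orbits

In addition to $K\subset G$, fix compact sets $C_0,C_1\subset\mathbb R^n$ and open sets $O_i\supset C_i$. A *witness* is a path in $G$ that starts in $O_0$ and either ends in $O_1$, or is infinite with odd $\limsup$ of priorities. An *$\eta$-witness* is defined in the same way with $K,C_0,C_1$, allowing errors $\|z_{k+1}-g(\omega_k)\|\le\eta$.

**Theorem 8.** *Let the system satisfy items 1 and 2 of Lemma 6, and let $Dg$ be invertible at the sites of $K$. Suppose that an $\eta$-witness exists for every $\eta>0$. Then there are an integer $D$, a closed ball $\mathcal B\subset\mathbb R^D$ of positive radius and a sequence $\alpha_m\downarrow0$ such that $g+\alpha_m\sum_{j\le D}t_j\chi_j$ has a witness for all $m$ and all $t\in\mathcal B$.*

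*Proof.* **Step 1: shortest chains.** A *$(\rho,\eta)$-chain* is a sequence of points $z_k$, with $z_0\in C_0$, joined by links of two kinds:

- a *step*, which is a move in $K$ from $z_k$ with $\|z_{k+1}-g(\omega_k)\|\le\eta$;
- a $\rho$-bridge from $z_k$ to $z_{k+1}$, whose priority is the largest among its labels.

We require that the chain either be finite and end in $C_1$, or consist of a finite *stem* followed by a repeated *loop* whose largest priority is odd. A finite chain is all stem.

Chains exist for all $\rho,\eta>0$. A finite $\eta$-witness is one. In an infinite $\eta/2$-witness, choose two late occurrences of the largest recurring priority whose initial points are within $\eta/2$, and repeat the part between them.

Choose a chain minimizing first the number of steps in its loop, and then the number in its stem. Call $i$ *interior* if links $i-L,\dots,i+L-1$ are all steps. These $2L$ moves form the *window* at $i$. For interior $i,j$, let $S_{ij}$ consist of the points $z_{i-L},z_{j+L}$, together with the $L$ labels before $i$ followed by the $L$ labels from $j$ on. We claim that
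$$\text{at least one of }S_{ij},\ S_{ji}\text{ is not a }\rho\text{-bridge}.\tag{7}$$

Suppose both are, with $i\le j$. If link $i-L$ is in the stem, replace links $i-L,\dots,j+L-1$ by $S_{ij}$. The loop is unchanged up to rotation and the stem loses a step, a contradiction.

Otherwise both windows lie in the periodic part. Let $P$ be the length of the loop, and mark one of its links of largest priority. After shifting indices by periods and possibly exchanging $i$ and $j$, we may assume that $i\le j<i+P$ and that the marked link occurs among links $j,\dots,i+P-1$. Let $k\ge1$ be least with $i-L+kP\ge j+L$. Form a new loop from $S_{ij}$ and links $j+L,\dots,i-L+kP-1$.

This loop retains fewer than $P$ consecutive old links and omits step $i-L$, so it has fewer steps. All its labels come from the old loop, and the marked link is either retained or included in $S_{ij}$. Its largest priority is therefore unchanged. This contradiction proves (7).

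**Step 2: a continuous normal field.** Put
$$\rho_m=m^{-1},\qquad\alpha_m=m^{-2},\qquad\eta_m=m^{-3}.$$
Let $W_m\subset K^{2L}$ be the set of windows of a minimal $(\rho_m,\eta_m)$-chain. Pass to a subsequence along which $W_m$ converges in the Hausdorff metric to a compact set $W$, or along which all $W_m$ are empty. In the latter case put $W=\emptyset$. The elements of $W$ are exact paths.

Let $\sigma,\sigma'\in W$ have the same midpoint. There are two spliced paths, each formed from the first half of one and the second half of the other. If both were open, approximating windows would violate (7) for large $m$. So one splice is not open.

Taking $\sigma'=\sigma$ shows that no element of $W$ is open. By Lemma 7, each $\sigma\in W$ has an outer normal, and its normalized costate $\nu(\sigma)$ at the midpoint depends continuously on $\sigma$. By item 2 of that lemma, either half of $\sigma$ alone determines $\nu(\sigma)$. The non-open splice shares one half with $\sigma$ and the other with $\sigma'$, so $\nu(\sigma)=\nu(\sigma')$.

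Thus $\nu$ depends only on the midpoint. Since $W$ is compact, $\nu$ is a continuous field of nonzero covectors on the compact set $Z$ of midpoints.

Extend $\nu^\top$ continuously to $\mathbb R^n$ and approximate $\nu^\top\circ g$ by a finite combination of the $\chi_j$. We obtain $D$ and a closed ball $\mathcal B$ such that every $h=\sum_{j\le D}t_j\chi_j$ with $t\in\mathcal B$ satisfies
$$\nu(g(\omega))\,h(\omega)>0\quad\text{for every site }\omega\text{ of }K\text{ with }g(\omega)\in Z.\tag{8}$$

**Step 3: exact blocks.** A *block* is a sequence of $L$ steps whose $L+1$ indices are all interior. We claim that, for large $m$ and all $t\in\mathcal B$, the endpoints of each block of the $m$-th chain are joined by a path of $g+\alpha_mh$ in $G$ with the same labels.

If not, take a sequence of failing blocks and extend each by $L$ steps on both sides. Pass to a subsequence along which these extensions and the coefficients $t$ converge. For each $k=0,\dots,L$, the limit block is a subpath of an element of $W$ with midpoint $z_k$. By item 2 of Lemma 7, it has an outer normal whose costate $q_k$ is a positive multiple of $\nu(z_k)$ for every $k$. By (8), $\sum_kq_{k+1}h(\omega_k)>0$. Since $\eta_m=o(\alpha_m)$, item 4 gives a contradiction.

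**Step 4: assembly.** Fix $t\in\mathcal B$ and consider a maximal run of consecutive steps in the $m$-th chain. If it has fewer than $3L$ steps, follow its labels and jitters from its first point under $g+\alpha_mh$.

Otherwise split it into $L$ initial steps, consecutive blocks and, if the run is finite, between $L$ and $2L-1$ final steps. Realize the blocks by Step 3. Follow the final steps forward with unchanged jitters. Follow the initial steps backward from the start of the first block, also with unchanged jitters. This is possible by the inverse function theorem, uniformly on $K$.

Each run is now an exact path in $G$ whose endpoints have moved by $O(\alpha_m)=o(\rho_m)$. Also $\|\alpha_mh\|_{C^1}\le\rho_m$ for large $m$, so the bridges join these paths exactly. The resulting path starts in $O_0$. It ends in $O_1$ if the chain is finite, and otherwise its largest recurring priority is that of the loop. All bounds are uniform in $t$, so discarding finitely many $m$ completes the proof. ∎

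Because Theorem 8 gives a whole ball of perturbations, it implies that almost every system needs no perturbation.

**Corollary 9.** *Almost every system has the following property, simultaneously for all $K\subset G$ and $C_i\subset O_i$ such that $Dg$ is invertible at the sites of $K$: if $\eta$-witnesses exist for all $\eta>0$, then a witness exists.*

*Proof.* By slightly enlarging the compact sets and shrinking the open ones, we may take all six sets to be finite unions of rational boxes. There are countably many choices, so fix one. Fix also $f$ as in Lemma 5.

Let $\mathcal N$ be the set of sequences $\gamma$ for which no witness exists, and let $\mathcal N'\subseteq\mathcal N$ be Borel with the same measure. By the theorems of Fubini and Lebesgue, almost every $\gamma\in\mathcal N'$ is, for every $D$, a density point of the slice of $\mathcal N'$ along the first $D$ coordinates. If Theorem 8 applies at $\gamma$, one such slice misses all the balls $\gamma+\alpha_m\mathcal B$, so $\gamma$ is not a density point. Together with Lemma 6, this proves the claim. ∎

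## 5. Construction of Complete Symbolic Models

We use the grid model of [1], with a larger rounding radius to make it sound without stability, as in [5], [6]. Let $\lambda$ be a Lipschitz constant of the maps $(x,s)\mapsto\varphi_u^{\tau+s}(x)$ and $x\mapsto g(x,u)$, for $x$ within distance $1$ of $\mathbb X$ and $|s|\le\tau$. Throughout, $0<\eta\le\min\{1,\tau-\delta\}$.

**Definition 10.** The symbolic model $\hat T_{\delta,\eta}(\Sigma)$ has states $[\mathbb R^n]_\eta\times\{0,\dots,p_2\}$. It moves from $(\hat x,l)$ to $(\hat x^+,l^+)$ under $u$ if
$$\|\hat x^+-x^+\|\le(\lambda+1)\eta$$
for some $u$-successor $(x^+,l^+)$ of $(\hat x,l)$ in $T_\delta(\Sigma)$. A controller is *winning* if all its symbolic runs starting within $2\eta$ of $\mathbb X_0$ satisfy $\Psi$ with margin $2\eta$.

This is a finite game, since all grid points whose $2\eta$-ball leaves $\mathbb X$ can be merged into one losing state. For a parity specification, give each remaining point the worst priority in its ball, in the order $\cdots\prec3\prec1\prec0\prec2\prec\cdots$. The result is a finite parity game. If it has a winning controller, it has a static one [18].

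**Proposition 11.** *For any system and specification, a winning controller of $\hat T_{\delta,\eta}(\Sigma)$, applied to measurements rounded to the nearest grid point, is $\eta/2$-valid.*

*Proof.* The rounded measurement $\hat x_k$ is within $\eta$ of the true state $x_k$, and the true jitter is within $\eta$ of $[-\delta,\delta]$. Moreover, $\hat x_0$ is within $3\eta/2$ of $\mathbb X_0$. By induction and the choice of $\lambda$, the sequence $(\hat x_k,l_k)$ is a closed-loop symbolic run, and so stays in $\mathbb X$. Any sequence within $\eta/2$ of $(x_k)$ is within $2\eta$ of this run, and hence belongs to $\Psi$. ∎

We can now state the main result.

**Theorem 12.** *Almost every impulsive system has the following property. For every $\delta\in[0,\tau)$, every compact $\mathbb X$ such that $Dg$ is invertible on $\mathbb X\times U$, every initial set and every parity specification, these statements are equivalent:*

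1. *There is a valid static controller.*
2. *$\hat T_{\delta,\eta}(\Sigma)$ has a winning controller for all sufficiently small $\eta$.*
3. *$\hat T_{\delta,\eta}(\Sigma)$ has a winning controller for some $\eta$.*

*Moreover, every valid static controller, restricted to the grid, is winning for all sufficiently small $\eta$.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Proposition 11. It remains to prove the last assertion for a system satisfying Corollary 9. Let $\kappa$ be static and $\varepsilon$-valid. Decrease $\varepsilon$ so that $Dg$ is invertible within distance $\varepsilon$ of $\mathbb X$. For $0<r\le\varepsilon$, define three open sets.

- $G(r)$ consists of the moves $(z,e,s)$, with $e=(u_0,\dots,u_l,d)$ and $|s|<\delta+r$, whose samples $x_i$ admit points $\xi_i,\xi_i'\in\mathbb X$ at distance less than $r$ such that $\kappa(\xi_i,i)=u_i$ for all $i$ and $\max_i\pi(\xi_i')=d$.
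- $O_0(r)$ is the open $r$-neighborhood of $\mathbb X_0$.
- $O_1(r)$ consists of the points $z$ such that a closed-loop run from $(z,0)$, made of zero or more flow transitions, reaches distance less than $r$ from the complement of $\mathbb X$. Here $|s|<\delta+r$ and the measurement errors are less than $r$.

By continuity of the flows, the closure of each set at $r=\varepsilon/2$ lies in the corresponding set at $r=\varepsilon$. Take the latter as $G,O_0,O_1$. Take the closures as $K,C_0,C_1$, intersecting the last with a closed ball that contains all symbolic initial states, $\mathbb X$, and all symbolic successors of points of $\mathbb X$.

Suppose that $\kappa$ has a losing symbolic run for arbitrarily small $\eta$. Cut this run at the states with counter zero. Each piece has at most $p_2+1$ transitions. So the exact trajectory from its first state, with the same inputs and jitter, stays within $O(\eta)$ of it up to and including any first exit from $\mathbb X$.

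If the $2\eta$-ball around some state of the run leaves $\mathbb X$, stop at the first such state. For small $\eta$, the completed pieces give moves in $K$, and the last state with counter zero lies in $C_1$. Otherwise some sequence $(\xi_k')$ in $\mathbb X$, within $2\eta$ of the run, violates the parity condition. Assigning priorities from this sequence gives infinitely many moves in $K$ with odd $\limsup$. In both cases we have an $O(\eta)$-witness.

Corollary 9 now provides a witness. By the definitions of $G,O_0,O_1$, it yields a closed-loop run of $T_{\delta+\varepsilon}(\Sigma)$ allowed by Definition 4 that fails to satisfy $\Psi$ with margin $\varepsilon$. This contradicts validity. ∎

For small jitter bounds, Lemma 6 gives a quantitative statement with no restriction on memory or on the specification.

**Theorem 13.** *For almost every impulsive system and every compact $\mathbb X$ such that $Dg$ is invertible on $\mathbb X\times U$, there are $\delta_0,\eta_0,C>0$ with the following property. For all $\delta\le\delta_0$, all $\eta\le\eta_0$, every initial set and every $\Psi\subseteq\mathbb X^{\mathbb N}$, each $C\eta$-valid controller is winning on $\hat T_{\delta,\eta}(\Sigma)$. Conversely, each winning controller gives an $\eta/2$-valid one.*

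*Proof.* The paths of length $L$ with zero jitter and samples in $\mathbb X$ form a compact set, ignoring priorities. They have rank $n$ by Lemma 6. Hence there is $\delta_0>0$ such that $DE$ has a uniformly bounded right inverse on all paths of length $L$ with jitters at most $\delta_0$ and samples within $\delta_0$ of $\mathbb X$.

Take a closed-loop symbolic run, stopped at its first exit from $\mathbb X$ if there is one, and cut it into pieces with $L$ impulses each. The exact trajectory from the first state of a piece ends within $O(\eta)$ of its last state. By the implicit function theorem, changing the jitters by $O(\eta)$ makes these endpoints equal. Leave any final incomplete piece uncorrected.

This gives a run of $T_{\delta+C'\eta}(\Sigma)$ within $C'\eta$ of the symbolic run, with the same initial state, inputs and counters, where $C'$ does not depend on the run. Use the symbolic states as its measurements, and put $C=C'+2$. For a $C\eta$-valid controller, the symbolic run cannot leave $\mathbb X$, and it satisfies $\Psi$ with margin $2\eta$. The converse is Proposition 11. ∎

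**Remark 14.** In Theorem 12, the tolerance on the jitter bound matters for at most one value of $\delta$ per specification. Let $\delta^*$ be the supremum of the bounds $\delta$ for which some static controller satisfies Definition 4 with $T_\delta$ in place of $T_{\delta+\varepsilon}$. For $\delta<\delta^*$ a valid static controller exists, so all fine symbolic models have a winning controller. For $\delta>\delta^*$ none has one, by Proposition 11. Symbolic models thus determine the jitter margin $\delta^*$ of the undisturbed dynamics. ◇

**Remark 15.** These results assert completeness of synthesis, rather than the approximate bisimilarity obtained under stability in [1]. Theorem 12 gives no bound on $\eta$. Its proof needs static feedback because Step 1 of Theorem 8 splices visits to the same state, which may be impossible when the controller's memory differs at the two visits. ◇

## 6. Case Study: A Storage-Delivery Process and an Exceptional System

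Consider first the storage-delivery model of [1],
$$\dot x=ax+cu,\qquad x^+=bx+du,\qquad u\in\{-1,0,1\},$$
with $a,b\ne0$ and a compact domain $\mathbb X\subset(0,\infty)$. The only possible equilibrium in $\mathbb X$ is $x^*=|c/a|$.

A path of length two with zero jitter and samples in $\mathbb X$ has rank zero only if both moves start at $x^*$. This requires $by+du=x^*$, where $y$ ranges over finitely many nonzero numbers independent of $b$. So, for all but finitely many $b$, these paths have full rank. The proof of Theorem 13 then applies, even if the dwell-time inequality $\ln|b|+a\tau l<0$ required in [1] fails for every $l$.

Next take $n=2$, a single input, $\tau=p_1=p_2=1$ and $\delta=1/10$, with
$$f=(1,0),\qquad g(y)=\Big(\frac{y_1-1}{2},\ y_2+r(y_2)-(y_1-1)^2+\mu\Big).$$
Here $r$ is smooth, vanishes on $[0,\infty)$, and satisfies $-1/2\le r'\le0$ and $r(-2)\ge1/2$. Thus $Dg$ is invertible. The specification is to stay in $\mathbb X=[-1,2]\times[-3,1]$, starting from the origin.

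For $-1/10\le\mu\le0$, the box $[-1/5,1/5]\times[-2,1/10]$ is invariant from one impulse to the next whenever $|s|\le1/5$. The unique controller is therefore $1/10$-valid. At $\mu=0$, however, every symbolic model loses: its first coordinate can alternate between $0$ and a grid point nearest $1$, while rounding raises the second by $\eta$ in each cycle. So the exceptional set in Theorem 12 is not empty.

This system also displays the mechanism of Theorem 8. The paths from the origin with zero jitter have outer normal $(0,1)$. Any push $\mu>0$ in that direction turns the spurious violation into a real one.

Finally, the loss of rank cannot be removed by perturbation. A path has rank one if $Dg(y)f(y)$ is parallel to $f(g(y))$ at every jump. Here this is the equation $2(z_1+s)=0$, whose derivative in $s$ is nonzero. For $\mu=-1/10$ and any $C^2$-close system, it can be solved with small $s$ at every move while the path stays in $\mathbb X$. An open set of systems thus has rank-one paths of every length, and for these the argument of Theorem 13 does not yield Theorem 12.

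## 7. Conclusion

For almost every smooth impulsive system with finitely many inputs, grid models are complete for valid static controllers and parity specifications on every compact domain where the jumps have invertible Jacobian. This holds in every dimension and for every jitter bound below the sampling period, with no stability hypothesis and no disturbance in the dynamics. For small jitter bounds it extends to all specifications and to controllers with memory. Controllers with memory under large jitter, and jump maps with singular Jacobians, are not covered.
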